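\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ig}{\int_{\mathcal G}}
\newcommand{\st}{\leq_{\rm st}}
\begin{document}

\title{Bounding the Number of Video Starvations by the Waiting Time under Reversible Markov Traffic of Load at Most One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A video player whose buffer runs empty freezes until $x$ seconds of video have been stored. We ask whether bursty traffic can split the resulting waiting time into many short starvations. We consider stationary fluid sources modulated by a reversible Markov jump process with bounded rates. When the load (mean throughput over playback rate) is at most one, we prove that the mean number of starvations during an exponential viewing time is at most $120/x$ times the mean waiting time, start-up delay included. The constant does not depend on the number of states, the peak rate or the correlation time, and the class contains Long-Range-Dependent (LRD) sources. A larger absolute constant works for files of fixed size. No such constant exists without reversibility, or at any load above one. For finite birth--death sources with ordered rates and load below one we obtain a sharp result: at a given load, constant-rate traffic has the highest long-run starvation rate. A three-state example shows that the ordering of the rates cannot be dropped.
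\end{abstract}

\section{Introduction}

Two of the metrics that determine the Quality of Experience (QoE) of a streaming session concern frozen images:
\begin{itemize}
\item Waiting time $W$. This is the start-up delay plus all the time spent rebuffering.
\item Number of starvations $N$. This counts the interruptions of playback.
\end{itemize}
The first metric is easy to control. Up to an error of one prefetching threshold $x$, it equals the largest lag of the download behind the playback schedule. The second depends on the state of the network at the instants when the buffer runs empty. Ye, El-Azouzi, Jimenez and Xu \cite{ye} express its distribution through iterated integrals of first passage densities for a Markov Modulated Fluid Model (MMFM), which they use as a substitute for LRD traffic. A good approximation of LRD traffic needs many states and many time scales. It is therefore natural to look for statements on $N$ that are uniform in the source.

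Measure content in seconds of video, and let $\rho$ be the mean throughput. If the throughput is constant and $\rho<1$, each starvation lasts $x/\rho$, and there are $(1-\rho)/x$ starvations per second of video. Can bursty traffic with the same mean cause more starvations than this? Can it make the average starvation arbitrarily short compared with $x$, so that a small waiting time hides a large number of interruptions?

Two elementary bounds hold for any stationary source. A buffering period lasts at least $x/\lambda_{\max}$, where $\lambda_{\max}$ is the peak rate, and at least $x$ seconds of video are played before each starvation. Hence, for $\rho<1$,
\begin{equation}\label{trivial}
E[N]\leq \min\Big\{\lambda_{\max},\frac{\rho}{1-\rho}\Big\}\,\frac{E[W]}{x}.
\end{equation}
Both bounds degenerate when the traffic has high bursts and the video bit-rate is matched to the mean throughput. We show that the answer in this regime depends on the reversibility of the modulating chain.
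\begin{itemize}
\item For reversible sources with bounded rates and $\rho\leq1$, the factor in \eqref{trivial} can be replaced by an absolute constant. It is $120$ for an exponential viewing time (Theorem~\ref{main}) and $1700$ for a file of fixed size (Corollary~\ref{file}).
\item For finite birth--death sources with ordered rates and $\rho<1$, every buffering period has mean at least $x/\rho$, whatever the peak rate. In this class burstiness never raises the long-run starvation rate (Theorem~\ref{bd}).
\item The first statement fails without reversibility, and it fails at every load $\rho>1$. The second fails if the rates are not ordered (Propositions~\ref{nonrev}--\ref{three}).
\end{itemize}
The constants $120$ and $1700$ are not optimized. They improve on \eqref{trivial} only for very high peaks and loads very close to one, and their interest is that they do not depend on the source.

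\section{Related works}

In \cite{xu1}, the authors obtain the law of the number of starvations for an M/M/1 buffer and give recursions for ON/OFF arrivals. Their formula for the mean interval between starvations under Poisson arrivals amounts to the rate $(1-\rho)/x$ that serves as our benchmark. The playout buffer is treated by a diffusion approximation in \cite{luan} and as a GI/GI/1 queue in \cite{burger}. Correlated throughput appears in \cite{liang} for Markov channels, in \cite{xu2} for the birth--death chain of a shared cell, and in \cite{ye} for a general MMFM. These works compute the starvation metrics of a given source. The bounds of \cite{parandeh,combes} concern the probability of at least one starvation. We are not aware of an earlier bound on the number of starvations, other than \eqref{trivial}, that is uniform over all reversible sources.

Superpositions of independent two-state sources are a standard approximation of LRD traffic \cite{andersen}, and they are reversible. In fluid queues, reversibility is classically used to obtain real spectral expansions \cite{ams,stern}. We use it through the Dirichlet form instead. Two of our tools are borrowed: linear interpolation along the edges of a reversible chain \cite{varopoulos}, and logarithmic test functions, as in Moser's proof of the Harnack inequality \cite{moser}. The birth--death result rests on stochastic monotonicity \cite{keilson}.

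Section~\ref{model} sets up the model. Section~\ref{analysis} proves an energy estimate for reversible fluid queues, and Section~\ref{perf} derives the bounds on the number of starvations from it. Section~\ref{bdsec} treats birth--death sources, Section~\ref{limits} gives the counterexamples, and Section~\ref{concl} concludes. The proofs for Sections~\ref{bdsec} and~\ref{limits} are in the Appendix.

\section{System Model Description}\label{model}

We use the player of \cite{ye}, with the playback rate normalized to $\mu=1$, and we allow a more general source. Let $\{I(t),t\geq0\}$ be a stationary Markov jump process on a standard Borel space $\mathcal S$, with law $\pi$, jump kernel $q(i,dj)$ and generator $Q$. In state $i$ content arrives at rate $\lambda_i\geq0$. Throughout, the rates are bounded: $\sup_i q(i,\mathcal S)<\infty$ and $\lambda_{\max}=\sup_i\lambda_i<\infty$. We write
\[
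\av{f}=\int f\,d\pi,\qquad \rho=\av{\lambda}>0,\qquad r=\lambda-1,\qquad A(t)=\int_0^t\lambda_{I(s)}\,ds,
\]
and $T_y=\inf\{t:A(t)\geq y\}$. The source is \emph{reversible} if the measure $\pi(di)q(i,dj)$ is symmetric. It is an \emph{MMFM} if $\mathcal S$ is finite and $Q$ is irreducible.

Reversible sources can be LRD. Let $I_k$, $k\geq1$, be independent $\{0,1\}$-valued chains that flip at rate $2^{-k}$, and let $\lambda$ be proportional to $\sum_k2^{-k(1-H)}I_k$ with $1/2<H<1$. The covariance of the rate is then of order $t^{2H-2}$.

Let $X(t)$ be the buffer content. Let $B(t)=1$ while the image is frozen and $B(t)=0$ otherwise, with $X(0)=0$ and $B(0)=1$. During a \emph{buffering period}, $X$ grows at rate $\lambda_{I(t)}$ until it reaches $x$. Playback then starts, and $X$ changes at rate $r_{I(t)}$ until it reaches $0$. This event is a starvation, and it opens a new buffering period. The buffer is unlimited. We denote by $N(t)$ the number of starvations up to time $t$, by $N^*(t)\geq N(t)$ the number of completed buffering periods, and by $W(t)=\int_0^tB(s)\,ds$ the waiting time. Thus $X(t)=A(t)-t+W(t)$.

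We compare $X$ with the ordinary fluid queue $Y$, defined by
\[
D(t)=\sup_{0\leq s\leq t}\,(s-A(s)),\qquad Y(t)=A(t)-t+D(t).
\]
We call $D$ the deficit. It satisfies
\begin{equation}\label{sandwich}
D(t)\leq W(t)\leq D(t)+x,\qquad\text{and hence}\qquad Y(t)\leq X(t).
\end{equation}
The first inequality holds because $X\geq0$ and $W$ is nondecreasing. The second holds because $W$ increases only when $X\leq x$.

For a file of size $Z$, the player follows these rules until the download ends at time $T_Z$, and it never waits afterwards. We write $N_Z$ for the number of starvations before $T_Z$, and $W_Z=W(T_Z)$. Note that $N_Z\leq Z/x$.

\section{Analysis of the Reversible Fluid Queue}\label{analysis}

In this section the source is reversible, and $\Theta$ is an independent exponential viewing time with rate $\eta$. We set
\[
\sigma=\eta E[W(\Theta)]+(\rho-1)^+>0 .
\]

\subsection{Laplace Transforms of the Buffer Content}

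For a bounded function $u$ on $\mathcal S$, put $\Delta u=Qu+\eta(1-u)$. Let $\Phi(t)$ be a bounded adapted process of integrable variation on $[0,\Theta]$ with $\Phi(0)=1$, and let $u(i)=E[\Phi(\Theta)\mid I(\Theta)=i]$. For bounded $\phi$, the product rule and Dynkin's formula applied to $\phi(I(t))\Phi(t)$ give
\[
\av{\phi\,(u-1)}=\eta^{-1}\av{u\,Q\phi}+E\int_0^\Theta\phi(I)\,d\Phi .
\]
Since $Q$ is self-adjoint in $L^2(\pi)$, this reads
\begin{equation}\label{dynkin}
\av{\phi\,\Delta u}=-\eta E\int_0^\Theta\phi(I)\,d\Phi .
\end{equation}

For $z>0$ define
\[
M_z(i)=E[e^{-zY(\Theta)}\mid I(\Theta)=i],\qquad
F_z(i)=E[B(\Theta)e^{-zX(\Theta)}\mid I(\Theta)=i].
\]
By \eqref{sandwich} we may take $0\leq F_z\leq M_z$. Since $0\leq dD\leq dt$, the measure $\eta E\int_0^\Theta1\{I\in\cdot\}\,dD$ has a density $w\in[0,1]$ with respect to $\pi$. The deficit increases only when $Y=0$, so \eqref{dynkin} yields
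\begin{align}
\Delta M_z&=z\,(rM_z+w)\qquad\pi\text{-a.e.},\label{eqM}\\
\av{\phi\,\Delta F_z}&=z\av{\phi\lambda F_z}-\eta E\int_0^\Theta\phi(I)\,\big(dN-e^{-zx}dN^*\big).\label{eqF}
\end{align}
The function $w$ in \eqref{eqM} does not depend on $z$. By \eqref{sandwich},
\begin{equation}\label{small}
\av{w}=\eta E[D(\Theta)]\leq\sigma,\qquad
\eta E[Y(\Theta)]=\rho-1+\av{w}\leq\sigma,\qquad
\av{F_z}\leq\eta E[W(\Theta)]\leq\sigma .
\end{equation}
Moreover $Y(\Theta)\leq\lambda_{\max}\Theta$, and $\Theta$ is independent of $I(\Theta)$ by stationarity. With $c_0=\lambda_{\max}/\eta$, we can therefore choose the conditional laws so that, everywhere on $\mathcal S$,
\begin{equation}\label{apriori}
(1+c_0z)^{-1}\leq M_z\leq1,\qquad 0\leq-\partial_zM_z\leq c_0 .
\end{equation}
These bounds justify the differentiations under the integral sign below.

\subsection{Interpolation along the Edges}

Add a point $*$ to $\mathcal S$ and set $M_z(*)=F_z(*)=1$. Attach an edge, parametrized by $s\in[0,1]$, to each pair $(i,j)$ and to each pair $(i,*)$. For a function $f$ on the resulting set $\mathcal G$, let
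\[
\ig f=\frac12\iint\pi(di)\,q(i,dj)\int_0^1f(i,j,s)\,ds+\eta\int\pi(di)\int_0^1f(i,*,s)\,ds .
\]
We extend $M_z$ and $F_z$ affinely along each edge. Nonlinear expressions such as $\log M_z$ or $F_z/M_z$ are formed \emph{after} this extension. A prime denotes the derivative in $s$, so the usual chain rule applies.

Let $u$ be bounded and affine on the edges, with $u(*)=1$. Let $\phi$ be any extension of a bounded function on $\mathcal S\cup\{*\}$ that is uniformly Lipschitz along the edges. Since $u'$ is constant on each edge, $\int_0^1u'\phi'\,ds=(u(j)-u(i))(\phi(j)-\phi(i))$. Reversibility then gives
\begin{equation}\label{ibp}
\ig u'\phi'=\av{(\phi(*)-\phi)\,\Delta u}.
\end{equation}

\subsection{The Energy Estimate}

Define
\[
\mathcal E(z)=\ig\frac{(M_z')^2}{M_z},\qquad
K=\sup_{z>0}\frac{\mathcal E(z)}{z},\qquad
R=\sup_{z>0}\Big\langle w\log\frac{M_z}{M_{9z}}\Big\rangle .
\]
By \eqref{apriori}, $\mathcal E(z)$ is at most a constant times $\min(1,c_0z)^2(1+c_0z)$. Hence $\mathcal E(0+)=0$ and $K<\infty$. This bound on $K$ depends on the source. We remove the dependence by bounding $K$ and $R$ in terms of each other.

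\begin{lem}\label{growth}
$K\leq\frac94R+\frac34\sigma$.
\end{lem}
\begin{proof}
Let $m_z=-\partial_z\log M_z$. It is nonnegative on $\mathcal G$ and vanishes at $*$. We differentiate $\mathcal E(z)=\ig M_z((\log M_z)')^2$ and then use \eqref{ibp} and \eqref{eqM}:
\[
\partial_z\mathcal E=-\ig m_z\frac{(M_z')^2}{M_z}-2\ig M_z'm_z'
\leq2\av{m_z\Delta M_z}=2z\av{rM_zm_z}+2z\av{wm_z}.
\]
Write $Y=Y(\Theta)$. Integrating \eqref{eqM} against $\pi$ gives $\av{rM_z}=\eta E[(1-e^{-zY})/z]-\av{w}$. We differentiate this in $z$ and use $1-(1+y)e^{-y}=\int_0^yse^{-s}ds\leq y/e$ to get
\[
z\av{rM_zm_z}=\frac{\eta}{z}E\big[1-(1+zY)e^{-zY}\big]\leq\frac{\sigma}{e}.
\]
Thus $\partial_z\mathcal E\leq2z\av{wm_z}+\frac34\sigma$. The integral of $\av{wm_\zeta}$ over $\zeta\in[9^{-n-1}z,9^{-n}z]$ is at most $R$. Therefore
\[
\mathcal E(z)\leq2\sum_{n\geq0}9^{-n}zR+\tfrac34\sigma z=\big(\tfrac94R+\tfrac34\sigma\big)z.\qedhere
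\]
\end{proof}

\begin{lem}\label{harnack}
$R\leq14\sigma+K/8$.
\end{lem}
\begin{proof}
Fix $z$ and let $v=M_z$, $u=M_{9z}$ and $h=M_{900z}$. Then $h\leq u\leq v$ on $\mathcal G$. Put $\ell=\log(v/u)$ and $G=(\ell-14)^+$, so that $G(*)=0$.

Multiply \eqref{eqM} for $h$ by $G/(900z)$, multiply \eqref{eqM} for $v$ by $Gh/(zv)$, and subtract. The terms containing $r$ cancel, and \eqref{ibp} gives
\begin{equation}\label{cancel}
\av{wG\,(1-h/v)}=\ig\Big[\frac1z\,v'\Big(\frac{Gh}{v}\Big)'-\frac{1}{900z}\,h'G'\Big].
\end{equation}
Let
\[
a=\frac{v'}{\sqrt{zv}},\qquad b=\frac{u'}{\sqrt{9zu}},\qquad c=\frac{h'}{\sqrt{900zh}} .
\]
Each of $\ig a^2$, $\ig b^2$ and $\ig c^2$ is at most $K$. The integrand in \eqref{cancel} vanishes a.e.\ on $\{\ell\leq14\}$. On $\{\ell>14\}$ we have $G'=v'/v-u'/u$, and the integrand equals
\[
\frac1{10}\sqrt{\frac hu}\;bc+\Big(30G-\frac1{30}\Big)\sqrt{\frac hv}\;ac-\frac{3h}{\sqrt{uv}}\;ab+(1-G)\frac hv\;a^2 .
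\]
On this set $\sqrt{h/v}$ and $h/\sqrt{uv}$ are at most $e^{-\ell/2}\leq e^{-7}$, and $Ge^{-\ell/2}\leq(2/e)e^{-7}$. The Cauchy--Schwarz inequality gives
\[
(1-e^{-14})\av{wG}\leq\Big[\frac1{10}+e^{-7}\Big(\frac{60}{e}+\frac1{30}+3\Big)+e^{-14}\Big]K\leq0.123\,K .
\]
Hence $\av{wG}\leq K/8$, and $\av{w\ell}\leq14\av{w}+\av{wG}\leq14\sigma+K/8$.
\end{proof}

The two lemmas give $K\leq\frac{129}{4}\sigma+\frac9{32}K$. Since $K$ is finite, we conclude that
\begin{equation}\label{energy}
\mathcal E(z)\leq45\,\sigma z\qquad\text{for all }z>0 .
\end{equation}

\section{Performance Analysis of the Number of Starvations}\label{perf}

\subsection{Exponential Viewing Time}

\begin{thm}\label{main}
For every stationary reversible source with bounded rates, every threshold $x>0$ and every independent exponential time $\Theta$,
\[
E[N(\Theta)]\leq\frac{120}{x}\Big(E[W(\Theta)]+(\rho-1)^+E[\Theta]\Big).
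\]
In particular, $E[N(\Theta)]\leq120\,E[W(\Theta)]/x$ when $\rho\leq1$.
\end{thm}
\begin{proof}
Take $z=1/x$ and write $M=M_z$, $F=F_z$ and $\omega=F/M$. Then $0\leq\omega\leq1$ and $\omega(*)=1$. Put $\beta=1-e^{-1}$, $n=\eta E[N^*(\Theta)]$ and
\[
J=z\av{\lambda F}=\eta E\int_0^\Theta z\lambda_{I}\,e^{-zX}B\,dt .
\]
Each completed buffering period contributes exactly $\beta$ to the last integral, so
\begin{equation}\label{count}
\beta n\leq J .
\end{equation}

We first bound the variation of $\omega$ along the edges. From $F'=M'\omega+M\omega'$ we get $2M(\omega')^2=2F'\omega'-M'(\omega^2)'$. By \eqref{ibp},
\[
2\ig M(\omega')^2=2\av{(1-\omega)\Delta F}-\av{\Delta M}+\av{\omega^2\Delta M}.
\]
By \eqref{eqF}, \eqref{eqM} and \eqref{small}, the three terms satisfy
\begin{align*}
\av{(1-\omega)\Delta F}&\leq J-z\av{\lambda F\omega}+e^{-1}n,\\
\av{\Delta M}&=\eta\av{1-M}\in[0,z\sigma],\\
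\av{\omega^2\Delta M}&\leq z\av{\lambda F\omega}+z\sigma .
\end{align*}
Since $J+e^{-1}n\leq J/\beta$ by \eqref{count}, we obtain
\begin{equation}\label{dissip}
\ig M(\omega')^2\leq J/\beta+z\sigma/2 .
\end{equation}

Next we multiply \eqref{eqM} by $\omega$ and use \eqref{ibp} and \eqref{small}:
\[
J=\av{\omega\Delta M}+z\av{F}-z\av{w\omega}
\leq\av{\Delta M}-\ig M'\omega'+z\sigma
\leq2z\sigma+\Big(\mathcal E(z)\ig M(\omega')^2\Big)^{1/2}.
\]
By \eqref{energy} and \eqref{dissip}, the number $j=J/(z\sigma)$ satisfies $j\leq2+\sqrt{45(j/\beta+1/2)}$. As $1/\beta<1.582$, this forces $j\leq75.6$. Finally, \eqref{count} gives
\[
\eta E[N(\Theta)]\leq n\leq jz\sigma/\beta\leq120\,\sigma/x.\qedhere
\]
\end{proof}

\subsection{Files of Fixed Size}

\begin{cor}\label{file}
For every stationary reversible source with bounded rates and $\rho\leq1$, and for all $x,Z>0$,
\[
E[N_Z]\leq1700\,E[W_Z]/x .
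\]
If in addition ${\rm Var}\,A(t)\leq\kappa^2t^{2H}$ for all $t\leq Z$, with $H>1/2$, then
\[
E[N_Z]\leq328+\frac{981}{x}\Big((1-\rho)Z+\frac{\kappa Z^H}{1-2^{1/2-H}}\Big).
\]
\end{cor}
\begin{proof}
If $W(2Z)<Z$, then $A(2Z)>Z$ and $N_Z\leq N(2Z)$. Otherwise $N_Z\leq Z/x\leq W(2Z)/x$. In both cases $N_Z\leq N(2Z)+W(2Z)/x$.

Take $E[\Theta]=2Z$, so that $E[N(2Z)]\leq e\,E[N(\Theta)]$. By stationarity, $E[D(t)]$ is subadditive in $t$. With $d=E[D(Z)]/x$, this gives $E[D(2Z)]\leq2xd$ and $E[D(\Theta)]\leq E\lceil\Theta/Z\rceil\,xd\leq3xd$. Theorem~\ref{main} and \eqref{sandwich} now yield
\begin{equation}\label{deficit}
E[N_Z]\leq120e\,(1+3d)+1+2d\leq328+981\,d .
\end{equation}

We have $D(Z)\leq W_Z$, because $s-A(s)\leq W(s)$ for $s\leq T_Z$ and $s-A(s)\leq0$ for $T_Z<s\leq Z$. If $Z<x$, then $N_Z=0$. If $Z\geq x$, then $W_Z\geq T_x$. Markov's inequality gives $P\{T_x\leq t\}\leq t/x$, so $E[W_Z]\geq x/2$. The first claim now follows from \eqref{deficit}.

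For the second claim, cut $[0,Z]$ into $2^k$ equal intervals. The largest absolute increment of $A(t)-\rho t$ over these intervals has mean at most $2^{k/2}\kappa(2^{-k}Z)^H$. Summing over $k\geq0$ bounds $E[\sup_{t\leq Z}|A(t)-\rho t|]$ by $\kappa Z^H/(1-2^{1/2-H})$. Since $D(Z)$ exceeds this supremum by at most $(1-\rho)Z$, we conclude by \eqref{deficit}.
\end{proof}

The second bound involves only the mean and the variance--time curve of the traffic. It therefore holds uniformly along any sequence of reversible approximations of an LRD source that respect these two constraints.

\section{The Birth--Death MMFM Source}\label{bdsec}

Consider first any MMFM with $\rho<1$. The states at successive starvations form a Markov chain on $\{i:\lambda_i<1\}$. All its transition probabilities are positive, since after playback starts the source can move quickly to any such state and stay there. Let $\nu$ be its stationary law, and let $\bar T=E_\nu[T_x]$ be the long-run mean duration of a starvation. By \eqref{sandwich} and the law of large numbers, $A(t)/t\to\rho$, $W(t)/t\to1-\rho$ and $W(t)/N(t)\to\bar T$ almost surely. The long-run starvation rate is therefore
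\begin{equation}\label{rate}
\gamma=\lim_{Z\to\infty}\frac{N_Z}{Z}=\frac{1-\rho}{\rho\,\bar T}.
\end{equation}

Let $g$ solve $-Qg=\lambda-\rho$. Then $A(t)-\rho t+g(I(t))$ is a martingale. If $I(0)$ has law $\alpha$ and $I(T_x)$ has law $\alpha^+$, optional stopping gives
\begin{equation}\label{wald}
\rho\,E_\alpha[T_x]=x+\alpha^+g-\alpha g .
\end{equation}
We write $\hat\pi_i=\pi_i\lambda_i/\rho$ for the law of the state seen by a typical frame.

\begin{thm}\label{bd}
Consider a stationary MMFM on $\{1,\dots,L\}$ with $q_{ij}=0$ for $|i-j|>1$, with $\lambda_1\leq\dots\leq\lambda_L$, and with $\rho<1$. For every $x>0$, each buffering period of the infinite stream has mean duration at least $x/\rho$, and
\[
\gamma\leq\frac{1-\rho}{x}.
\]
Equality holds for constant-rate traffic.
\end{thm}

The theorem places no restriction on the peak rate. At loads below one it covers every two-state source, the superposition of identical ON/OFF sources \cite{ams}, and the throughput of a persistent flow in the static-channel cell of \cite{xu2}.

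As an illustration, take two states with $0<\lambda_1<1\leq\lambda_2$ and $\rho<1$. Every starvation begins in state $1$. With $s=q_{12}/\lambda_1+q_{21}/\lambda_2$, equations \eqref{rate} and \eqref{wald} give
\[
\frac{\gamma x}{1-\rho}=\Big[1+\frac{\hat\pi_2(\lambda_2-\lambda_1)}{q_{12}+q_{21}}\cdot\frac{1-e^{-sx}}{x}\Big]^{-1}.
\]
Following the numerical example of \cite{ye}, let the arrival rates be $2$ and $30$ frames/s, the playback rate $25$ frames/s, and $(q_{12},q_{21})=(6,2)$. With a threshold of $20$ frames the ratio is about $0.85$. It falls to about $0.37$ when the chain is ten times slower. Here a longer memory leaves the long-run fraction of waiting time unchanged and makes the starvations fewer and longer.

\section{Necessity of the Assumptions}\label{limits}

\begin{propo}\label{nonrev}
For every $\rho\in(0,1)$ and $x>0$, the supremum of $\gamma$ over all MMFMs of load $\rho$, reversible or not, is $1/x$.
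\end{propo}

As $\eta\to0$, the ratio $xE[N(\Theta)]/E[W(\Theta)]$ tends to $x\gamma\rho/(1-\rho)$. The factor $\rho/(1-\rho)$ in \eqref{trivial} is thus optimal for general MMFMs. Letting $\rho\to1$ shows that without reversibility Theorem~\ref{main} holds with no constant.

\begin{propo}\label{super}
For every $\rho>1$, $x>0$ and $C>0$, there are a reversible MMFM of load $\rho$ and an exponential time $\Theta$ such that $E[N(\Theta)]>C\,(1+E[W(\Theta)]/x)$.
\end{propo}

\begin{propo}\label{three}
There is a three-state birth--death MMFM with $\rho<1$, whose rates are not ordered, such that $\gamma>(1-\rho)/x$ for all large $x$.
\end{propo}

\section{Conclusion}\label{concl}

For stationary reversible traffic with bounded rates and load at most one, we have shown that the mean waiting time controls the mean number of starvations up to an absolute constant. Both reversibility and the condition on the load are needed. For birth--death sources with ordered rates and load below one, constant-rate traffic is exactly the worst case in the long run. We have not determined the best constant in Theorem~\ref{main}; constant-rate traffic shows that it is at least $1$. We also do not know whether Theorem~\ref{bd} extends to superpositions of two-state sources with different parameters.

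\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{bd}]
Let $\st$ denote the stochastic order. Birth--death chains preserve it, because two copies cannot cross without meeting. Since $\lambda$ is nondecreasing, $\pi\st\hat\pi$. We show that the property ``the law of the state is $\st\hat\pi$'' is preserved by a buffering period and by a playing period.

\emph{Buffering.} Let $i_0$ be the first state with a positive rate. The process $I(T_y)$, $y>0$, is a birth--death chain on $\{i_0,\dots,L\}$ with rates $q_{ij}/\lambda_i$, started from $\max(I(0),i_0)$. Its stationary law is $\hat\pi$. Hence $\alpha\st\hat\pi$ implies $\alpha^+\st\hat\pi$.

\emph{Playing.} Let $k$ be the last state with $\lambda_k<1$. Start the clock when playback begins, and let $U(y)$ be the state at time $\inf\{t:t-A(t)>y\}$. This time is finite since $\rho<1$, and the next starvation occurs in state $U(x)$ almost surely. The process $U$ is a Markov chain on $\{1,\dots,k\}$ with $U(0)\leq\min(I(0),k)$. It jumps between neighbours at rates $q_{ij}/(1-\lambda_i)$. It also has additional jumps out of $k$, caused by excursions of the source through $k+1$, and these can only go down.

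Let $V$ be the birth--death chain on $\{1,\dots,k\}$ without the additional jumps. Run $U$ and $V$ independently while they differ, and let them make the same neighbour jumps while they agree. Under this coupling, $U(0)\leq V(0)$ implies $U(y)\leq V(y)$ for all $y$.

Let $p_0$ be the image of $\hat\pi$ under $i\mapsto\min(i,k)$, and let $p_y$ be the law of $V(y)$ started from $p_0$. The chain $V$ is reversible with respect to the weights $\pi_i(1-\lambda_i)$. Let $f_y$ be the density of $p_y$ with respect to these weights. The function $f_0$ is nondecreasing, because it equals $\lambda_i/(\rho(1-\lambda_i))$ for $i<k$ and is at least this value for $i=k$. By reversibility $f_y(i)=E_i[f_0(V(y))]$, which is again nondecreasing in $i$. Therefore, for $i<k$,
\[
\frac{d}{dy}\,p_y\{i+1,\dots,k\}=\pi_iq_{i,i+1}\big(f_y(i)-f_y(i+1)\big)\leq0 .
\]
So $p_x\st p_0\st\hat\pi$. If playback begins with a law $\st\hat\pi$, then the law of $U(0)$ is $\st p_0$, and the law of $U(x)$ is $\st p_x\st\hat\pi$.

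\emph{Conclusion.} By induction, every buffering period begins with a law $\alpha\st\hat\pi$. Passing to the limit gives $\nu\st\hat\pi$. By the monotone coupling, $E_i[T_x]$ is nonincreasing in $i$. Hence $E_\alpha[T_x]\geq E_{\hat\pi}[T_x]$ for all these laws. By \eqref{wald} with $\alpha=\alpha^+=\hat\pi$, the right side equals $x/\rho$. The bound on $\gamma$ follows from \eqref{rate}.
\end{proof}

The next two proofs use two classical facts on a random walk with i.i.d.\ steps $\xi$ of negative mean \cite{asmussen}. Its supremum, whose law is the stationary law of $V_k=(V_{k-1}+\xi_k)^+$, has mean at most ${\rm Var}\,\xi/(2|E\xi|)$ (Kingman). If $\xi=S-S'$, where $S\geq0$ and $S'$ is exponential and independent of $S$, this mean equals $E[S^2]/(2|E\xi|)$ (Pollaczek--Khinchine).

\begin{proof}[Proof of Proposition~\ref{nonrev}]
The bound $\gamma\leq1/x$ follows from $N_Z\leq Z/x$. Fix $b>x$, and choose $h\geq1$ so large that $d=b/\rho-b/h>b$. Take a cyclic chain with $2n$ states that alternates two kinds of periods, both with Erlang durations of order $n$: ON periods with rate $h$ and mean duration $b/h$, and OFF periods with rate $0$ and mean duration $d$. The load is $\rho$.

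Let $b_k$ be the content delivered in the $k$-th ON period, $d_k$ the duration of the next OFF period, and $X_k$ the buffer content at its end. If $b_k\geq x$, the video is playing when this OFF period begins. Hence $X_k\leq V_k$, where $V_0=X_0$ and
\[
V_k=(V_{k-1}+\xi_k)^+,\qquad \xi_k=b_k-d_k1\{b_k\geq x\}.
\]
Moreover, the $k$-th OFF period contains a starvation whenever $b_k\geq x$ and $V_{k-1}+b_k<d_k$.

As $n\to\infty$, we have $b_k\to b$, $d_k\to d$ and $\xi_k\to b-d<0$ in mean square. By Kingman's bound, the stationary mean of $V$ tends to $0$. So the long-run fraction of OFF periods that contain a starvation tends to $1$, and $\liminf_n\gamma\geq1/b$. It remains to let $b\downarrow x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{super}]
Fix an integer $m\geq1$ and let $\epsilon=x/m$. Consider the pattern that repeats the following $m$ times: no arrivals for a time $x+2\epsilon$, and then $x+\epsilon$ units of content at a constant rate in a time $\epsilon$. A playing video that enters this pattern with buffer content $x$ starves $m$ times, and this remains true under small changes of the durations. The deficit of the pattern is $x+2m\epsilon=3x$. Replace the durations by independent Erlang variables of such high order that the $m$ starvations occur with probability at least $4/5$ and the mean deficit is at most $4x$. Number the Erlang phases $1,\dots,n$ in order, and let $q_{j,j+1}$ be their rates.

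Add a state $0$ with $\lambda_0=1$ and $q_{01}=\eta$, and a state $n+1$. Set $q_{j+1,j}=\delta$ for $0\leq j\leq n$. This is a birth--death chain, so it is reversible. Choose
\[
\eta=\delta^{n+1}\Big/\prod_{j=1}^nq_{j,j+1},
\]
which makes $\pi_0=\pi_{n+1}$, and let $\Theta$ have rate $\eta$. As $\delta\to0$, we have $\eta\to0$ and $\pi_j=O(\delta)$ for $1\leq j\leq n$. Choose $\lambda_{n+1}$ so that the load is $\rho$. Then $\lambda_{n+1}\to2\rho-1>1$.

With probability tending to $1/4$, the chain starts in $0$, stays there longer than $x$, and then runs through the pattern before $\Theta$ without a backward step. Hence $\liminf_{\delta\to0}E[N(\Theta)]\geq m/5$.

The quantity $t-A(t)$ can increase only in the states $1,\dots,n$, and at rate at most $1$. From any starting state, the time spent in these states before reaching $n+1$ has a second moment that is bounded uniformly in $\delta\leq1$. A backward step occurs in that time with probability $O(\delta)$. So the mean deficit up to the first visit to $n+1$ is at most $4x+o(1)$.

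The later deficit is at most the supremum of a random walk with steps $S-S'$. Here $S'$ is the gain during a sojourn in $n+1$, which is exponential with mean $(\lambda_{n+1}-1)/\delta$, and $S$ is the time spent in $1,\dots,n$ during the following excursion. By the Pollaczek--Khinchine formula, the mean of this supremum tends to $0$. By \eqref{sandwich}, $E[W(\Theta)]\leq5x+o(1)$. The claim follows by taking $m>30C$ and $\delta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{three}]
Take $\lambda=(49/50,\,0,\,4)$ and
\[
q_{12}=\tfrac1{100},\qquad q_{21}=\tfrac14,\qquad q_{23}=\tfrac56,\qquad q_{32}=2 .
\]
Direct substitution gives
\[
\pi=\frac{(300,12,5)}{317},\qquad \rho=\frac{314}{317},\qquad
\hat\pi=\frac{(294,0,20)}{314},\qquad g=\frac{(0,334,811)}{317}.
\]
The vector $\psi=(-1,1,2/5)$ satisfies $Q\psi=r\psi$. So $e^{-X}\psi(I)$ is a bounded martingale during a playing period, and optional stopping gives $|\nu\psi|\leq e^{-x}$. Since $\nu_3=0$, it follows that $\nu\to(1/2,1/2,0)$ as $x\to\infty$.

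The chain $I(T_y)$ is irreducible on $\{1,3\}$ with stationary law $\hat\pi$, so $\nu^+\to\hat\pi$. By \eqref{wald},
\[
\rho\bar T-x\;\longrightarrow\;\frac1{317}\Big(\frac{20\cdot811}{314}-167\Big)<0 .
\]
Equation \eqref{rate} then gives $\gamma>(1-\rho)/x$ for all large $x$.
\end{proof}

\end{document}
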